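\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\atanh}{atanh}

\title{The Spin-Glass Transition Is the Sharp Threshold for Ising Model
Selection by Lasso, $\ell_1$-Logistic Regression and Interaction Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the three standard $\ell_1$-regularized estimators recover an
Ising model on a random $d$-regular graph with $p$ vertices and couplings
$\pm\theta$ of random sign. The estimators are Lasso, logistic regression and
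interaction screening, used without post-thresholding. All three have the same
sharp threshold, which is the spin-glass transition. If $(d-1)\tanh^2\theta<1$,
each recovers the signed graph from $O(\log p)$ samples with probability tending
to one. If $(d-1)\tanh^2\theta>1$, then with probability tending to one each
fails for \emph{every} value of the regularization parameter, however large the
sample. The cause is rare frozen neighborhoods, which appear as soon as the
transition is crossed and impose incompatible requirements on the parameter. In
the paramagnetic phase we also find the exact constant in the sample complexity
of recovering one neighborhood. It shows that the sample size predicted with the
replica method by Meng, Obuchi and Kabashima is sufficient but not sharp.
\end{abstract}

\section{Introduction}
An Ising model on a graph $G=(V,E)$ with $p$ vertices is the distribution
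\begin{equation}\label{eq:ising}
\PP_{\theta^*}(x)\propto\exp\Big\{\sum_{\{r,w\}\in E}\theta^*_{rw}x_rx_w\Big\},
\qquad x\in\{\pm1\}^V .
\end{equation}
Model selection asks for the edges and their signs, given $n$ independent
samples. The usual approach regresses each spin on the others with an $\ell_1$
penalty and reads the neighborhood from the support of the solution. The loss may
be logistic ($\ell_1$-LogR \cite{RWL}), exponential (the interaction screening
estimator, RISE \cite{VMLC}) or quadratic (Lasso \cite{Tib}).

Meng, Obuchi and Kabashima \cite{MOK21,MOK23} argued that Lasso, although
misspecified, is as good as $\ell_1$-LogR on random regular graphs in the
paramagnetic phase. Their replica calculation \cite{MOK21} covers the range
$(d-1)\tanh^2\theta<1$, while their consistency theorem for these graphs
\cite{MOK23} assumes $(d-1)\tanh\theta<1$. They asked what happens beyond the
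paramagnetic phase, and whether Lasso still matches the other two estimators
there. Behind this lies a question raised by Bento and Montanari \cite{BM09}:
is it a phase transition of the model that makes these methods fail?

We answer both questions for couplings of random sign. The three estimators stop
being consistent at the same point, and this point is the spin-glass transition.

\subsection{Our Contributions}
Let $G$ be a random $d$-regular graph, $d\ge3$, with independent uniform
couplings $\pm\theta$. The following hold for each of Lasso, $\ell_1$-LogR and
RISE.

(a) If $(d-1)\tanh^2\theta<1$, then $O(\log p)$ samples suffice to recover all
signed neighborhoods, including those on short cycles. No dependency or
incoherence condition is assumed. (Theorem \ref{thm:para})

(b) In the same range, recovery of a given neighborhood has a sharp sample
threshold $\log p/\mathcal J(\lambda)$, where $\lambda$ is the regularization
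parameter and $\mathcal J$ is explicit. (Theorem \ref{thm:sharp})

(c) If $(d-1)\tanh^2\theta>1$, then with probability tending to one no value of
$\lambda$ recovers the signed graph, however fast $n$ grows.
(Theorem \ref{thm:glass})

\textit{Remark} 1: Part (c) is the main result. The spin-glass transition is
expected to be continuous, so just past it a typical neighborhood should be almost
paramagnetic, and one might expect a well-tuned $\lambda$ to keep working. It does
not, because any amount of glassy order produces some neighborhoods that look like
a strongly magnetized ferromagnet.

\textit{Remark} 2: As in \cite{RWL} and Theorem 1 of \cite{MOK23}, one $\lambda$ is
used at all vertices and the output is not post-thresholded. With
post-thresholding, $\ell_1$-LogR and RISE succeed at every temperature
\cite{VMLC,LVMC}. For these two estimators our results therefore locate the point
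at which that extra step becomes necessary. We do not settle post-thresholded
Lasso in the spin-glass phase, or the critical case $(d-1)\tanh^2\theta=1$.

\subsection{Related Works}
The closest negative result is due to Bento and Montanari \cite{BM09,BM11}. For
the ferromagnet on random regular graphs they showed that $\ell_1$-LogR with
vanishing regularization fails above a coupling strength that differs from the
critical one. We borrow their idea of testing the optimality conditions in the
plus state of the tree. Our theorem differs in that it covers every $\lambda$ and
three losses, and is matched by a positive result. It also concerns a phase in
which the Gibbs measure has no explicit description.

On a tree, the inverse covariance matrix of an Ising model is supported on the
edges \cite{LW}. The analysis in \cite{MOK23} applies the tree formulas to random
regular graphs. On a finite graph they are approximations, and exact recovery
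needs them to hold uniformly over all pairs of vertices. Proposition
\ref{prop:local} supplies this. The condition $(d-1)\tanh^2\theta=1$ is the
classical transition point of the Bethe lattice spin glass \cite{MP}; see
\cite{GT} for a rigorous treatment with Poisson degrees. Zero-freeness and
covariance decay in the high-temperature phase of spin systems on random regular
graphs were studied recently in \cite{CWZ,SA}. Proposition \ref{prop:local} is in
the same spirit, and we prove it directly.

For the spin-glass phase we adapt several known ideas. These are conditioning on
random spins \cite{Mon}, exchangeable limits and their decomposition into belief
propagation states \cite{Pan,CP}, and resampling the boundary of a ball by edge
switchings \cite{BHY}. The use of non-backtracking polynomials to rule out given
local statistics follows \cite{BMR}, and we use the spectral bound of \cite{MOP}.

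\subsection{Notations}
Put $b=d-1$, $t=\tanh\theta$ and $\vartheta=\tanh(d\theta)$. Given all other
spins, any spin has conditional mean in $[-\vartheta,\vartheta]$. The neighborhood
of $r$ is $\N(r)$, and $\Nb(r)=\N(r)\cup\{r\}$. Distances between distributions
are in total variation. ``With high probability'' (w.h.p.) means with probability
tending to one as $p\to\infty$, with $dp$ even and $d,\theta$ fixed. Unless stated
otherwise, $c,C>0$ depend only on $d,\theta$ and may change from line to line.

\section{Problem Setup}
Let $G$ be a uniformly random simple $d$-regular graph on $p$ vertices. Let the
couplings $\theta^*_{rw}$ be independent and uniform on $\{\pm\theta\}$, where
$\theta>0$. Given independent samples $x^{(1)},\dots,x^{(n)}$ from
\eqref{eq:ising}, each vertex $r$ solves
\begin{equation}\label{eq:est}
\min_{a\in\mathbb R^{V\setminus r}}\ \frac1n\sum_{i=1}^n
\ell\Big(x_r^{(i)}\sum_{v\ne r}a_vx_v^{(i)}\Big)+\lambda\|a\|_1 .
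\end{equation}
The loss $\ell$ and the function $\psi=-\ell'$ are one of the following.
\[
\begin{array}{lll}
\text{Lasso:} & \ell(z)=\frac12(1-z)^2, & \psi(z)=1-z;\\[2pt]
\ell_1\text{-LogR:} & \ell(z)=\log(1+e^{-2z}), & \psi(z)=1-\tanh z;\\[2pt]
\text{RISE:} & \ell(z)=e^{-z}, & \psi(z)=e^{-z}.
\end{array}
\]
Every statement applies to all three unless one is named. Probabilities are over
the graph, the couplings and the samples.

\begin{definition}
A vector $a$ is \emph{correct at $r$} if $\sign a_v=\sign\theta^*_{rv}$ for all
$v\ne r$, where $\theta^*_{rv}=0$ for non-edges. The estimator \emph{succeeds at
$r$} if \eqref{eq:est} has a unique minimizer and it is correct. It \emph{fails at
$r$} if no minimizer is correct.
\end{definition}

Multiplying each spin by a fixed sign is called a \emph{gauge transformation}. It
changes the signs of the couplings and of the minimizers in the same way. On any
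subtree of $G$ we may therefore take all couplings to be $+\theta$.

\section{Main results}
\subsection{Preliminary Results}
Fix $r$. For a distribution $P$ of the spins and $a\in\mathbb R^{\N(r)}$, define
\[
z_a=X_r\sum_{w\in\N(r)}a_wX_w,\qquad \rho_a=X_r\psi(z_a),\qquad
g_v(P,a)=\E_P[\rho_aX_v].
\]
Thus $-g_v$ is the derivative of the risk in coordinate $v$. It depends only on
the marginal of $P$ on $\Nb(r)\cup\{v\}$. Let $a(P,\lambda)$ minimize
$\E_P\ell(z_a)+\lambda\|a\|_1$ over $\mathbb R^{\N(r)}$. Call $P$ \emph{regular}
if every value of $X_{\Nb(r)}$ has probability at least
$c_0=\frac12\big(\frac{1-\vartheta}{2}\big)^{d+1}$. Every Ising model below gives
each value probability at least $2c_0$, so all distributions close to it are
regular.

\begin{lem}\label{lem:basic}
Let $P$ be regular and $\lambda\ge0$.

(a) The minimizer $a=a(P,\lambda)$ is unique and $\|a\|_1\le C$. Both $a$ and
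$g_v(P,a)$ are $C$-Lipschitz in $\lambda$ and in the marginal of $P$ on
$\Nb(r)\cup\{v\}$.

(b) For $w\in\N(r)$ we have $|g_w|\le\lambda$, and $g_w=\lambda\sign a_w$ if
$a_w\neq0$. Moreover $\E_P\psi(z_a)\le1$.

(c) Let $P$ be the empirical distribution. If $a$ has the correct signs and
$|g_v|<\lambda$ for all $v\notin\Nb(r)$, the estimator succeeds at $r$. If some
sign is not correct, or $|g_v|>\lambda$ for some $v\notin\Nb(r)$, it fails at $r$.
\end{lem}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

\subsection{The Paramagnetic Phase}
\begin{theorem}\label{thm:para}
(Exact recovery) Suppose $(d-1)\tanh^2\theta<1$. There are $\lambda_0,C>0$,
depending only on $d$ and $\theta$, such that for every fixed
$\lambda\in(0,\lambda_0]$ and $n\ge C\lambda^{-2}\log p$, w.h.p.\ the estimator
succeeds at every vertex.
\end{theorem}

For a given vertex, which is the setting of \cite{MOK21}, the constant can be
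identified. Let $y_1,\dots,y_d$ be independent signs of mean $t$. For
$0<\lambda<t$, let $a_\lambda>0$ solve
$\E[y_1\psi(a_\lambda\sum_iy_i)]=\lambda$, and put
\[
\Psi=\psi\Big(a_\lambda\sum_iy_i\Big),\qquad
\mathcal J(x)=\sup_{s\ge0}\big\{sx-\E\log\cosh(s\Psi)\big\}.
\]

\begin{theorem}\label{thm:sharp}
(Sharp sample complexity) Suppose $(d-1)\tanh^2\theta<1$. Fix $\lambda\in(0,t)$,
$\gamma\in(0,1)$ and a vertex $r$, and let $n\to\infty$ with $p$. If
$n\ge(1+\gamma)\log p/\mathcal J(\lambda)$, then w.h.p.\ the estimator succeeds at
$r$. If $n\le(1-\gamma)\log p/\mathcal J(\lambda)$, then w.h.p.\ it fails at $r$.
\end{theorem}

\textit{Remark} 3: Since $\log\cosh x<x^2/2$ for $x\ne0$, we have
$1/\mathcal J(\lambda)<2\E\Psi^2/\lambda^2$. For Lasso,
$a_\lambda=(t-\lambda)/(1+bt^2)$, and
\[
\frac{2\E\Psi^2}{\lambda^2}=\frac{2(1-t^2+d\lambda^2)}{(1+bt^2)\lambda^2}
\]
is the coefficient of $\log p$ predicted in \cite{MOK21}. The prediction is
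therefore a valid upper bound. It is the Gaussian approximation to the true
constant.

\subsection{The Spin-Glass Phase}
\begin{theorem}\label{thm:glass}
(Failure for every $\lambda$) Suppose $(d-1)\tanh^2\theta>1$, and let
$n\to\infty$ with $p$ at any rate. Then w.h.p.\ the following holds: for every
$\lambda>0$, the estimator fails at some vertex.
\end{theorem}

\textit{Remark} 4: The statement is simultaneous in $\lambda$. It therefore
covers cross-validation, and even an oracle that chooses $\lambda$ after seeing
both the data and the true graph.

\section{Proof of the main results}
This section states the key results and explains how they fit together. Complete
proofs are in the appendices.

\subsection{Sketch of the proof for Theorems \ref{thm:para} and \ref{thm:sharp}}
Given $L$, let $B(r)$ be the subgraph induced by the vertices within distance $L$
of $r$. If their number is odd, include also the endpoint of the first edge
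leaving this set. W.h.p.\ every $B(r)$ contains at most one cycle \cite{Wor}. Let
$P_{B(r)}$ be the Ising model that keeps only the edges of $B(r)$, so that all
other spins are independent and uniform.

\begin{prop}\label{prop:local}
Suppose $bt^2<1$. For every $K$ and $\varepsilon>0$ there is $L\ge2$ such that
w.h.p.\ the following holds. For every $r$, every $Y\subset V$ with $|Y|\le K$ and
every $x_Y$, the conditional laws of $X_{\Nb(r)}$ given $X_Y=x_Y$ under
$\PP_{\theta^*}$ and under $P_{B(r)}$ are within $\varepsilon$.
\end{prop}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

The proof shows that, outside an event of probability $O(p^{-K-2})$, all but
boundedly many spins on the boundary of $B(r)$ act like independent coins. The
bound does not depend on $L$, so the exceptional spins have negligible influence
on $r$. It then remains to analyze the model $P_{B(r)}$.

\begin{lem}\label{lem:uni}
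Suppose $B(r)$ has at most one cycle, and let $a=a(P_{B(r)},\lambda)$. Then
$|g_v(P_{B(r)},a)|\le\vartheta\lambda$ for all $v\notin\Nb(r)$. There are
$\lambda_0,c>0$, independent of $L$, such that $a_w\sign\theta^*_{rw}\ge c$ for
all $w\in\N(r)$ whenever $\lambda\le\lambda_0$.
\end{lem}
\begin{proof}
See Appendix \ref{app:uni}.
\end{proof}

\subsection{Sketch of the proof for Theorem \ref{thm:glass}}
Suppose $bt^2>1$. Then $bt>1$, so the equation $h=b\atanh(t\tanh h)$ has a unique
positive solution $h$. Put
\begin{equation}\label{eq:const}
m=\tanh h,\qquad u=\frac hb,\qquad M=\tanh(du),\qquad
I=\frac{\tanh(h+\theta)-\tanh(h-\theta)}2 .
\end{equation}
Here $m$ and $M$ are the message and the magnetization in the plus state of the
\emph{ferromagnet} on the $d$-regular tree $\TT$.

Fix adjacent vertices $o,o'$ of $\TT$, and let $\TT_k$ be the ball of radius $k$
about $o$. Let $T$ be a finite subtree containing $o$ and $o'$, and let
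$(x_i,y_i)$ be the edges leaving $T$, with $x_i\in T$. For messages
$s_i\in[-1,1]$, let $\Lambda_T(s)$ be the Ising model on $T$ with couplings
$+\theta$ and, for each $i$, a field $\atanh(ts_i)$ added at $x_i$. The
\emph{symmetrization} of a law is its average with its image under the global
spin flip.

\begin{prop}\label{prop:frozen}
Suppose $bt^2>1$. Fix $T$, signs $\epsilon_i\in\{\pm1\}$ and $\delta>0$. W.h.p.\
$G$ contains a copy of $T$ on which, after a gauge transformation that makes its
couplings positive, the marginal of $\PP_{\theta^*}$ is within $\delta$ of the
symmetrization of $\Lambda_T(m\epsilon)$.
\end{prop}
\begin{proof}
See Appendix \ref{app:frozen}.
\end{proof}

So every fully polarized boundary condition occurs somewhere in the graph,
however close $\theta$ is to the transition. We use two of them, with $r=o$.
The law $\nu_{\rm mix}$ has $T=\TT_1$, with $\epsilon=-1$ on the edges leaving one
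neighbor of $o$ and $\epsilon=+1$ on the others. The law $\nu_+$ has $T=\TT_2$ and
$\epsilon\equiv+1$. Symmetrization changes neither $a(P,\lambda)$ nor $g_v$, since
$z_a$ and $\rho_aX_v$ are even functions.

\textbf{Some key results}: The first pattern loses a true edge unless $\lambda$
is at most about $I$.

\begin{lem}\label{lem:mix}
Let $P$ be regular and within $\delta$ of the symmetrization of $\nu_{\rm mix}$.
If all coordinates of $a(P,\lambda)$ are positive, then $\lambda\le I+C\delta$.
\end{lem}
\begin{proof}
See Appendix \ref{app:mix}.
\end{proof}

The second pattern selects a false edge throughout a strictly larger range.

\begin{lem}\label{lem:plus}
Let $v$ be at distance two from $o$. There is $c_1>0$ such that, for
$0\le\lambda\le I+c_1$ and $a=a(\nu_+,\lambda)$, all coordinates of $a$ are
positive and $g_v(\nu_+,a)\ge(1+c_1)\lambda$. For Lasso, also
$g_v(\nu_+,a)\ge\lambda+c_1$.
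\end{lem}
\begin{proof}
See Appendix \ref{app:plus}.
\end{proof}

No $\lambda$ can serve both vertices. Sampling errors are treated in Appendix
\ref{app:glass}.

\section{Conclusion}
On random regular graphs with random signs, Lasso, $\ell_1$-LogR and RISE without
post-thresholding are consistent throughout the paramagnetic phase and
inconsistent throughout the spin-glass phase. The misspecification of Lasso thus
costs nothing in the range of temperatures, and no choice of the common
regularization parameter carries any of the three past the transition. Natural
next questions concern the critical point, couplings of unequal magnitude, and
Lasso with post-thresholding in the spin-glass phase.

\begin{thebibliography}{99}
\bibitem{BMR} J. Banks, S. Mohanty and P. Raghavendra. Local statistics,
semidefinite programming, and community detection. \emph{SODA}, 2021.
\bibitem{BHY} R. Bauerschmidt, J. Huang and H.-T. Yau. Local Kesten--McKay law for
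random regular graphs. \emph{Comm. Math. Phys.} 369, 2019.
\bibitem{BM09} J. Bento and A. Montanari. Which graphical models are difficult to
learn? \emph{NIPS}, 2009.
\bibitem{BM11} J. Bento and A. Montanari. On the trade-off between complexity and
correlation decay in structural learning algorithms. arXiv:1110.1769, 2011.
\bibitem{vdBM} J. van den Berg and C. Maes. Disagreement percolation in the study
of Markov fields. \emph{Ann. Probab.} 22, 1994.
\bibitem{CWZ} Z. Chen, C. Wang and X. Zhang. Zero-freeness for random regular
graphs up to the replica symmetry breaking threshold. arXiv:2610.40510, 2026.
\bibitem{CP} A. Coja-Oghlan and W. Perkins. Spin systems on Bethe lattices.
\emph{Comm. Math. Phys.} 372, 2019.
\bibitem{GT} F. Guerra and F. L. Toninelli. The high temperature region of the
Viana--Bray diluted spin glass model. \emph{J. Stat. Phys.} 115, 2004.
\bibitem{LW} P.-L. Loh and M. J. Wainwright. Structure estimation for discrete
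graphical models: generalized covariance matrices and their inverses.
\emph{Ann. Statist.} 41, 2013.
\bibitem{LVMC} A. Y. Lokhov, M. Vuffray, S. Misra and M. Chertkov. Optimal
structure and parameter learning of Ising models. \emph{Science Advances} 4, 2018.
\bibitem{MOK21} X. Meng, T. Obuchi and Y. Kabashima. Ising model selection using
$\ell_1$-regularized linear regression: a statistical mechanics analysis.
\emph{NeurIPS}, 2021.
\bibitem{MOK23} X. Meng, T. Obuchi and Y. Kabashima. On model selection
consistency of Lasso for high-dimensional Ising models. \emph{AISTATS}, 2023;
arXiv:2110.08500.
\bibitem{MP} M. M\'ezard and G. Parisi. The Bethe lattice spin glass revisited.
\emph{Eur. Phys. J. B} 20, 2001.
\bibitem{MOP} S. Mohanty, R. O'Donnell and P. Paredes. Explicit near-Ramanujan
graphs of every degree. \emph{STOC}, 2020.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse
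observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{Pan} D. Panchenko. Spin glass models from the point of view of spin
distributions. \emph{Ann. Probab.} 41, 2013.
\bibitem{RWL} P. Ravikumar, M. J. Wainwright and J. D. Lafferty. High-dimensional
Ising model selection using $\ell_1$-regularized logistic regression.
\emph{Ann. Statist.} 38, 2010.
\bibitem{SA} Simulated annealing and non-reconstruction for general spin systems
on random regular graphs. Preprint, arXiv:2612.35408, 2026.
\bibitem{Tib} R. Tibshirani. Regression shrinkage and selection via the lasso.
\emph{J. Roy. Statist. Soc. B} 58, 1996.
\bibitem{VMLC} M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction
screening: efficient and sample-optimal learning of Ising models. \emph{NIPS},
2016.
\bibitem{Wai} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
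\emph{IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{Wor} N. C. Wormald. Models of random regular graphs. In \emph{Surveys in
Combinatorics}, 1999.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
(a) The event $z_a=-\|a\|_1$ has probability at least $c_0$. Comparing with $a=0$,
we may restrict to $c_0\ell(-\|a\|_1)\le\ell(0)$, which is a bounded set. On
bounded sets $\ell''\ge c$, so by regularity the risk is uniformly strongly convex
there. Changing $P$ and $\lambda$ by $\varepsilon$ adds a $C\varepsilon$-Lipschitz
function to the objective, and hence moves the minimizer by at most
$C\varepsilon$. The function $g_v$ is smooth in $a$ and linear in $P$.

(b) The first assertion is the optimality condition. For the second, note that
$\E_P\ell(z_a)\le\ell(0)$. For the three losses we have, respectively,
$\psi\le\sqrt{2\ell}$, $\psi=2(1-e^{-\ell})$ and $\psi=\ell$. Each right side is
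concave and increasing in $\ell$, and equals $1$ at $\ell(0)$. Apply Jensen's
inequality.

(c) This is the primal-dual witness argument of \cite{Wai,RWL}. A minimizer of
\eqref{eq:est} supported on $\N(r)$ must equal $a$ and satisfy $|g_v|\le\lambda$
for all $v\ne r$, which gives the statement on failure. By convexity and (b), the
objective at any $a'$ exceeds its value at $a$ by at least
$\sum_{v\notin\Nb(r)}(\lambda-|g_v|)|a'_v|$. This gives the statement on
success.\qed

\section{Proofs of the key results: paramagnetic phase}
\subsection{Proof of Proposition \ref{prop:local}}\label{app:local}
We work in the configuration model. It is simple with probability bounded away
from zero \cite{Wor}, so w.h.p.\ statements transfer to $G$.

Fix $s$ with $t^2<s<1/b$. For a multigraph $H$ let
$W(H)=\sum_{\mathcal C}s^{|\mathcal C|}$, summed over all cycles, including loops
and double edges. The expected number of $k$-cycles is
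\[
\frac{b^k}{2k}\prod_{i=0}^{k-1}\frac{d(p-i)}{dp-2i-1}\le b^k .
\]
Hence $\E W(G)\le C$, and w.h.p.\ $W(G)\le\log p$.

\medskip\noindent\textbf{Step 1: overlaps.}
Let $H$ be a fixed $d$-regular multigraph on $q$ vertices with $W(H)\le2\log q$,
and give it random couplings $\pm\theta$. Write $t_e=\pm t$ for their hyperbolic
tangents, $\mu_H$ for the Ising model, and $x_e$ for the product of the spins at
the ends of $e$. Define
\[
R_1=\frac1q\sum_vx_vx'_v,\qquad R_2=\frac2{dq}\sum_e(x_e-t_e)(x'_e-t_e),\qquad
\mathcal A=\{\max(|R_1|,|R_2|)>q^{-1/10}\}.
\]
Call the signed graph \emph{good} if $\mu_H^{\otimes2}(\mathcal A)\le e^{-\sqrt q}$.
We claim that, for large $q$, it is good with probability at least
$1-e^{-cq^{1/5}}$.

Let $Z=2^{-q}\sum_x\prod_e(1+t_ex_e)$, and define
\[
\E^*F=\E\Big[4^{-q}\sum_{x,x'}F\prod_e(1+t_ex_e)(1+t_ex'_e)\Big].
\]
An edge set $A$ with odd-degree vertex set $\partial A$ decomposes into cycles and
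$|\partial A|/2$ paths. The sum of $t^{2|\Gamma|}$ over all paths $\Gamma$ is at
most $Cq$. Using also $(1+t_ex_e)(x_e-t_e)=(1-t^2)x_e$, we obtain for small $|y|$
\begin{align*}
\E^*\prod_v(1+yx_vx'_v)&=\sum_At^{2|A|}y^{|\partial A|}\le e^{W(H)+Cqy^2},\\
\E^*\prod_e\big(1+y(x_e-t_e)(x'_e-t_e)\big)
&=\sum_{\partial A=\emptyset}\big(t^2+y(1-t^2)^2\big)^{|A|}\le e^{W(H)}.
\end{align*}
The two products are at least $e^{yqR_1-Cqy^2}$ and $e^{ydqR_2/2-Cqy^2}$. Taking
$y=\pm cq^{-1/10}$ gives
\[
\E\big[Z^2\mu_H^{\otimes2}(\mathcal A)\big]=\E^*1_{\mathcal A}\le e^{-cq^{4/5}}.
\]
Also $\E Z=1$ and $\E Z^2\le e^{W(H)}\le q^2$, so $\PP(Z\ge1/2)\ge1/(4q^2)$ by the
Paley--Zygmund inequality. Flipping one sign changes $\log Z$ by at most
$2\theta$. McDiarmid's inequality therefore gives first
$\E\log Z\ge-C\sqrt{q\log q}$, and then
$\PP(\log Z<-q^{3/5})\le e^{-cq^{1/5}}$. The claim follows by Markov's inequality.

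For a directed edge $e$, a \emph{test function} is the spin at its tail, the spin
at its head, or $x_e-t_e$. Let $H$ be good and let $f$ be a fixed function with
$|f|\le1$. Let $\chi_1,\dots,\chi_j$ be test functions, of prescribed types, of
independent uniform directed edges. Write the square of a Gibbs mean with two
replicas and average over the edges. Each edge contributes a factor $R_1$ or
$R_2$, and $|R_2|\le4$. So for fixed $j$ and large $q$,
\begin{equation}\label{eq:test}
\E_{\rm edges}\Big[\mu_H\big(f\chi_1\cdots\chi_j\big)^2\Big]
\le q^{-j/10}+4^je^{-\sqrt q}\le2q^{-j/10}.
\end{equation}

\medskip\noindent\textbf{Step 2: few boundary spins are exceptional.}
Put $k=10(K+2)$, and fix $L$ and $\eta>0$. Fix $r$ and $Y$, and condition on
$B=B(r)$, assumed to have at most one cycle. The number of edges leaving $B$ is
even, say $2D$, and is bounded in terms of $L$. Delete $B$ and join the $2D$ freed
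half-edges in consecutive pairs, with fresh signs. This gives a signed
configuration model $H$ on $q=p-|B|$ vertices. Given $H$, the new edges
$e_1,\dots,e_D$ are uniformly random distinct directed edges. Their law has density
at most $2$ with respect to independent sampling.

Each new edge adds at most $C$ to $W$, so $W(G)\le\log p$ implies
$W(H)\le2\log q$. By Step 1 and a union bound, w.h.p.\ $H$ is good for every $r$.

For $J\subset\{1,\dots,D\}$, let $Y_J$ consist of $Y\setminus B$ and the ends of
the edges $e_i$, $i\in J$. Say that a nonempty $J'$ disjoint from $J$
\emph{violates} $J$ if
\[
\Big|\mu_H\Big(f\prod_{i\in J'}\chi_i\Big)\Big|>\eta
\]
for some indicator $f$ of a value of $X_{Y_J}$ and some test functions $\chi_i$ of
$e_i$. Start from $J=\emptyset$ and add violating sets until there are none.

Suppose the final $J$ has more than $k$ elements. Then there are disjoint sets
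$J_1,\dots,J_l$ of total size more than $k$, each violating the union of its
predecessors. The number of such sequences is bounded independently of $p$. For
good $H$, expose the edges set by set and apply \eqref{eq:test} with Markov's
inequality. Each sequence has probability $O(q^{-k/10})=O(p^{-K-2})$, with a
constant depending on $K,L,\eta$. There are $O(p^{K+1})$ pairs $(r,Y)$. Hence
w.h.p.\ the final $J$ has $|J|\le k$ for all of them.

\medskip\noindent\textbf{Step 3: their influence is small.}
In this step $O(\eta)$ hides constants depending on $K$ and $L$. The constant $1$
and the three test functions of $e_i$ span all functions of its two spins. The
test functions have mean zero under the law $(1+t_{e_i}x_{e_i})/4$. Every value of
$X_{Y_J}$ has probability bounded below, and no set violates $J$. It follows that
under $\mu_H$, given $X_{Y_J}$, the pairs of spins on the edges $e_i$,
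$i\notin J$, are within $O(\eta)$ of being independent with these laws.

Removing $e_1,\dots,e_D$ divides the weights by $\prod_i(1+t_{e_i}x_{e_i})$. So in
the model on $G-B$, given $X_{Y_J}$, these spins are within $O(\eta)$ of being
independent and uniform. Now restore $B$ and the edges leaving it. An independent
uniform spin exerts no field on its neighbor. Thus, given $X_{Y\cup Y_J}$, the law
of $X_B$ under $\PP_{\theta^*}$ is within $O(\eta)$ of the model on $B$,
conditioned on $X_{Y\cap B}$, with at most $2k$ added fields $\pm\theta$. These
fields sit at distance at least $L$ from $r$.

Remove the fields one at a time. Removing a field at $v$ changes the law of
$X_{\Nb(r)}$ by at most the distance between its conditional laws given $X_v=+1$
and $X_v=-1$. By disagreement percolation \cite{vdBM}, this distance is at most
the probability of an open path from $v$ to $\Nb(r)$, when vertices other than $v$
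are open independently with probability $\vartheta$. Since $B$ has at most one
cycle, that probability is at most $2(d+1)\vartheta^{L-1}$.

Averaging over $X_{Y_J\setminus Y}$, the total error is at most
$4k(d+1)\vartheta^{L-1}+O(\eta)$. As $k$ does not depend on $L$, we may choose $L$
large and then $\eta$ small.\qed

\subsection{Proof of Lemma \ref{lem:uni}}\label{app:uni}
Write $B=B(r)$. If $v\notin B$, then $g_v=0$. Otherwise, the component of
$B-\Nb(r)$ containing $v$ is adjacent to at most two vertices $w,w'\in\N(r)$,
because $B$ has at most one cycle. An odd function of two spins is linear, so
\[
\E[X_v\mid X_{\Nb(r)}]=\beta X_w+\beta'X_{w'}.
\]
The maximum of this function is $|\beta|+|\beta'|$, which is therefore at most
$\vartheta$. Hence $|g_v|=|\beta g_w+\beta'g_{w'}|\le\vartheta\lambda$.

Make the couplings at $r$ positive by a gauge transformation. The marginal on
$\Nb(r)$ is then a star with one extra coupling between two neighbors $w,w'$. The
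hyperbolic tangent of this coupling is some $x\in[-t,t]$, where $x=0$ if no cycle
passes through $r$. By compactness in $x$ and Lemma \ref{lem:basic}(a), it
suffices to show that $a$ has positive coordinates at $\lambda=0$.

For $\ell_1$-LogR and RISE, the minimizer at $\lambda=0$ is the true parameter.
For Lasso, $a_w=a_{w'}$ by symmetry. Let $U$ be $X_w+X_{w'}$ or the spin of any
other neighbor, and let $a_U$ be its coefficient. Then $U=\beta_UX_r+\xi_U$, where
$\beta_U$ is $2t(1+x)/(1+t^2x)$ or $t$. Given $X_r$, the variables $\xi_U$ are
centered and independent. The normal equations give $\E[\rho_aX_r]=\E\rho_a^2>0$
and
\[
0=\E[\rho_aU]=\beta_U\,\E\rho_a^2-a_U\,\E\xi_U^2 .
\]
Since $\beta_U>0$, we get $a_U>0$.\qed

\section{Proofs of the key results: spin-glass phase}
\subsection{Proof of Proposition \ref{prop:frozen}}\label{app:frozen}
Regard $G$ as a matching of half-edges that is uniform among those giving a simple
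graph. A \emph{probe} is a uniformly random half-edge. Using the fixed order of
the half-edges at each vertex, a probe determines a covering map
$\iota:\TT\to G$ that sends $o$ to its vertex and $oo'$ to its edge. For
$v\in\TT$, let $\tau_v$ be $X_{\iota(v)}$ times the product of the signs of the
couplings along the path from $o$ to $v$. These are the spins in the gauge where
all couplings on $\TT$ are positive.

Take independent probes indexed by $j\in\mathbb Z$. The law of
$(\tau^j)_{j\in\mathbb Z}$ under $\PP_{\theta^*}$ is a random probability measure
on a compact space. It suffices to prove the proposition along subsequences on
which this random measure converges in distribution. Call the limit $\mu$. Its
distribution is invariant under relabeling the indices by any injection, and $\mu$
is symmetric under the global flip.

Let $\alpha=(\tau^j)_{j\le0}$, and let $\omega$ be its law under $\mu$. For
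$j\ge1$, let $\mu_j^\alpha$ be the conditional law of $\tau^j$ given $\alpha$. We
view $\alpha\mapsto\mu_j^\alpha|_T$ as a vector-valued element of $L^1(\omega)$.
Define the \emph{message} $s_j(\alpha)$ as the mean of $\tau_o^j$ when
$\mu_j^\alpha$ is reweighted by $\exp(-\theta\tau_o^j\tau_{o'}^j)$. It is a
Lipschitz function of $\mu_j^\alpha|_{\{o,o'\}}$. All statements about $\mu$ below
hold almost surely.

\medskip\noindent\textbf{Step 1: two consequences of exchangeability.}

(P1) \emph{Given $\alpha$, the variables $\tau^1,\tau^2,\dots$ are independent.}
For bounded $f$, the expected squared $L^2(\mu)$ norm of
$\mu(f(\tau^1)\mid\tau^j,\,j\in J)$ is the same for every infinite $J\not\ni1$. So
the nested conditional expectations for $J=\{j\le0\}$ and
$J=\mathbb Z\setminus\{1\}$ coincide. The same holds for each index $j\ge1$.

(P2) \emph{Each $\mu_j^\alpha|_T$ is the $L^1(\omega)$ limit of a subsequence of
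$(\mu_i^\alpha|_T)_{i\ge1}$.} The joint laws of $(\alpha,\tau^i)$, $i\ge1$, form an
exchangeable sequence with common first marginal $\omega$. By de Finetti's theorem
they are conditionally i.i.d. The corresponding elements of the separable space
$L^1(\omega)$ lie in the support of their common law, and (P2) follows.

\medskip\noindent\textbf{Step 2: deleting an edge decouples its ends.}
In $G$, replace the edges $o^1o'^1$ and $o^2o'^2$ of probes $1$ and $2$ by
$o^1o^2$ and $o'^1o'^2$, with fresh signs. Take the new edges as probes $1$ and
$2$. On matchings with probes, this operation is injective, and it preserves
simplicity outside a fraction $o(1)$ of cases. So it preserves the joint law of
the signed graph and the probes up to $o(1)$. W.h.p.\ it does not affect a given
finite part of any other probe.

In the limit, the operation reweights $\mu$ by a positive function of four spins.
Apply (P1) to the new measure. Given $\alpha$, the pair $(\tau_o^1,\tau_o^2)$ is
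independent of $(\tau_{o'}^1,\tau_{o'}^2)$; a change of gauge does not affect
this. The independence persists when the two new edges are deleted, since each
lies within one pair. What then remains is $\mu_1^\alpha\otimes\mu_2^\alpha$ with
the two old edges deleted. Therefore:

(P3) \emph{When $\mu_j^\alpha$ is reweighted by
$\exp(-\theta\tau_o^j\tau_{o'}^j)$, the spins $\tau_o^j$ and $\tau_{o'}^j$ are
independent.}

\medskip\noindent\textbf{Step 3: messages can be combined freely.}
Index the edges $(x_i,y_i)$ leaving $T$ by $i=2,\dots,D+1$. In the copy of $T$ at
probe $1$, replace the edges $x_iy_i$ and $o^io'^i$ by $x_io^i$ and $y_io'^i$,
with fresh signs. If probe $i$ is moved to the freed half-edge at $y_i$, the
operation is injective. As before, it preserves the law up to $o(1)$. In the limit
it reweights $\mu$ by
\[
\prod_{i=2}^{D+1}\exp\Big\{\theta\big(\epsilon_i\tau^1_{x_i}\tau^i_o
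+\epsilon_i'\tau^1_{y_i}\tau^i_{o'}-\tau^1_{x_i}\tau^1_{y_i}
-\tau^i_o\tau^i_{o'}\big)\Big\},
\]
where $\epsilon_i,\epsilon_i'$ are independent uniform signs. Call the result
$\tilde\mu$. Its marginal on $\tau^1|_T$ and the untouched probes has the same
distribution as that of $\mu$. Its $\alpha$-marginal has a density with respect to
$\omega$ that is bounded above and below. By (P1), $\tilde\mu_j^\alpha=\mu_j^\alpha$
for $j>D+1$.

Consider the measure with the old edges deleted and the new ones not yet added.
There $\tau^1|_T$ has law $\Lambda_T(0)$ and is independent of all other
coordinates. Indeed, this holds w.h.p.\ in $G$ for any finite set of coordinates,
and it passes to the limit. By (P1) and (P3), given $\alpha$, the spins $\tau_o^i$
are independent with means $s_i(\alpha)$, and are independent of all the
$\tau^1_{y_i}$ and $\tau^i_{o'}$. Adding the new edges gives
\begin{equation}\label{eq:graft}
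\tilde\mu_1^\alpha|_T=\Lambda_T\big((\epsilon_is_i(\alpha))_i\big).
\end{equation}

Let $\mathcal K_T$ be the closure of $\{\mu_j^\alpha|_T:j\ge1\}$ in $L^1(\omega)$,
and let $\mathcal S$ be the closure of $\{\pm s_j:j\ge1\}$. By (P2) for
$\tilde\mu$, the function \eqref{eq:graft} belongs to $\mathcal K_T$. By
exchangeability, this holds simultaneously for all tuples of distinct positive
indices and all signs. By (P2) and continuity,
\begin{equation}\label{eq:closed}
\Lambda_T\big((s^{(i)}(\alpha))_i\big)\in\mathcal K_T
\qquad\text{for every choice of } s^{(i)}\in\mathcal S .
\end{equation}
Take $T=\{o,o'\}$ and read off the message. We find that $\mathcal S$ is closed
under the belief propagation map
\[
\mathrm{BP}(s^{(1)},\dots,s^{(b)})=\tanh\sum_{i=1}^b\atanh(ts^{(i)}).
\]

\medskip\noindent\textbf{Step 4: the messages do not all vanish.}
Let $\Omega_0=\{\alpha:s_j(\alpha)=0\text{ for all }j\ge1\}$. We claim that
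$\omega(\Omega_0)=0$.

By (P2), up to null sets $\Omega_0$ can be defined using only $j>D+1$. It is
therefore the same set for $\mu$ and $\tilde\mu$. On $\Omega_0$, the law
\eqref{eq:graft} is $\Lambda_T(0)$. By the equality in distribution of Step 3, we
get $\mu_j^\alpha|_T=\Lambda_T(0)$ on $\Omega_0$ for all $j\ge1$ and all $T$.

Let $A$ be the adjacency matrix of $G$ with the signs of the couplings as entries.
We use the theorem of \cite{MOP} that a uniformly random signing of a random
$d$-regular graph satisfies $\|A\|\le2\sqrt b+o(1)$ w.h.p. Signed
non-backtracking walks of length $k\ge2$ are counted by $Q_k(A)$, where
\[
Q_k(2\sqrt b\,x)=b^{k/2}\big(U_k(x)-b^{-1}U_{k-2}(x)\big)
\]
and $U_k$ is the Chebyshev polynomial of the second kind. Since $|U_k|\le k+1$ on
$[-1,1]$, for fixed $k$ we have $\|Q_k(A)\|\le3(k+1)b^{k/2}$ w.h.p. Put
\[
F(\tau)=3(k+1)b^{k/2}-\tau_o\sum_{\mathrm{dist}(o,v)=k}\tau_v .
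\]
For every configuration $x$, the mean of $F$ over a probe is
$3(k+1)b^{k/2}-x^{\top}Q_k(A)x/p$. W.h.p.\ this is nonnegative for all $x$. The
probes are independent, so Chebyshev's inequality gives, in the limit,
\[
\E\,\mu\Big(\frac1N\sum_{j=1}^NF(\tau^j)<-1\Big)=O(1/N).
\]
On the other hand, under $\Lambda_{\TT_k}(0)$ the mean of $F$ is
$3(k+1)b^{k/2}-db^{k-1}t^k$. Because $bt^2>1$, this is less than $-2$ for large
$k$. By (P1), on $\Omega_0$ the averages converge to this mean. Hence
$\omega(\Omega_0)=0$.

\medskip\noindent\textbf{Step 5: amplification.}
The iterates of $x\mapsto\mathrm{BP}(x,\dots,x)$ converge to $m\sign x$. So
$s\in\mathcal S$ implies $m\sign s\in\mathcal S$. Suppose $f,f'$ take values in
$\{0,\pm1\}$ and $mf,mf'\in\mathcal S$. The function
\[
\mathrm{BP}\big(mf,\dots,mf,\ \mathrm{BP}(mf,\dots,mf,mf')\big)\in\mathcal S
\]
has sign $f$ where $f\ne0$, because $b\ge2$. It has sign $f'$ where $f=0$. Start
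with $f=\sign s_1$, apply this successively with $f'=\sign s_2,\sign s_3,\dots$,
and pass to the limit. By Step 4 we obtain a function $f$ with $|f|=1$ almost
everywhere and $\pm mf\in\mathcal S$.

By \eqref{eq:closed}, $\Lambda_T(mf(\alpha)\epsilon)\in\mathcal K_T$ for the
prescribed signs $\epsilon$. Its average over $\alpha$ is a mixture of
$\Lambda_T(m\epsilon)$ and its global flip. Since $\mu$ is symmetric, there is a
$j$ such that the law of $\tau^j|_T$ is at distance less than $\delta$ from the
symmetrization of $\Lambda_T(m\epsilon)$.

The existence of such a $j\le N$ is an open condition on $\mu$, and its
probability tends to one as $N\to\infty$. For fixed $N$, w.h.p.\ the probes
$1,\dots,N$ all embed $T$ injectively. The portmanteau theorem completes the
proof.\qed

\subsection{Proof of Lemma \ref{lem:mix}}\label{app:mix}
Let $a=a(P,\lambda)$ and $y_w=X_oX_w$. Under $\nu_{\rm mix}$, the $y_w$ are
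independent given $X_o$. For a neighbor $w_+$ with positive boundary and the
neighbor $w_-$ with negative boundary, their conditional means are
$\tanh(\theta\pm hX_o)$. These add up to $2I$ for either value of $X_o$.

Since $a_w>0$, the function $\psi(z_a)=\psi(\sum_wa_wy_w)$ is decreasing in each
$y_w$. Hence
$\E[\psi(z_a)y_w\mid X_o]\le\E[\psi(z_a)\mid X_o]\,\E[y_w\mid X_o]$. Summing over
$w_\pm$,
\[
g_{w_+}(\nu_{\rm mix},a)+g_{w_-}(\nu_{\rm mix},a)\le2I\,\E_{\nu_{\rm mix}}\psi(z_a).
\]
As $a$ is bounded, replacing $\nu_{\rm mix}$ by $P$ changes each side by at most
$C\delta$. By Lemma \ref{lem:basic}(b), the left side becomes $2\lambda$ and the
right side becomes at most $2I$.\qed

\subsection{Proof of Lemma \ref{lem:plus}}\label{app:plus}
\textbf{Bounds on the constants.} We first show that
\begin{equation}\label{eq:num}
h>\tfrac32,\qquad bI\le\frac1{\cosh h},\qquad bM>1.956,\qquad
(1-tI)^{d/2}>0.776,\qquad \theta\le\tfrac32u .
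\end{equation}

We have $t>b^{-1/2}$ and $\tanh\frac32>0.905$. So $b\atanh(t\tanh\frac32)$ exceeds
$2\atanh(0.639)>\frac32$ if $b=2$, and exceeds $0.905\sqrt3>\frac32$ if $b\ge3$.
This gives $h>\frac32$.

Since $\tanh u=tm$,
\[
I=\frac{t(1-m^2)}{1-t^2m^2}=\frac{\sinh2u}{\sinh2h}.
\]
The second bound follows from $b\sinh(2h/b)\le2\sinh h$. For the third,
$bM>2\tanh\frac94$ if $b=2$, and $bM>3\tanh\frac32$ otherwise.

As $u\le h/2$, we have $t=\tanh u/\tanh h\le\cosh h/(1+\cosh h)$. Bernoulli's
inequality and $d/(2b)\le\frac34$ then give
$(1-tI)^{d/2}\ge1-\frac34(1+\cosh h)^{-1}>0.776$.

The last bound says that $\tanh(3u/2)/\tanh u\ge1/\tanh h$. The left side
decreases in $u$. At $u=h/2$ the inequality reads $e^{3h/2}\ge1+2\cosh h$, which
holds for $h\ge\frac32$.

\medskip\noindent\textbf{Reduction.} By symmetry and uniqueness, all coordinates
of $a(\nu_+,\lambda)$ have a common value, which we call $a$. The correlation
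across an edge is $(t+m^2)/(1+tm^2)>t>I$. So for $\lambda\le t$ we have $a>0$ and
$g_w=\lambda$, and $a$ decreases strictly in $\lambda$.

Let $\bar\rho=\E_{\nu_+}\rho_a$, computed without symmetrization. Every spin has
mean $M$. If $w$ lies between $o$ and $v$, then
$\E[X_v\mid X_{\Nb(o)}]=\tanh(h+\theta X_w)=IX_w+(1-I)M$. Thus
\begin{equation}\label{eq:gap}
g_v-\lambda=(1-I)(M\bar\rho-\lambda).
\end{equation}

\medskip\noindent\textbf{Lasso.} Here
\[
\lambda-M\bar\rho=\mathrm{Cov}(\rho_a,X_w)=(1-M^2)\big(I-a(1+bI^2)\big).
\]
This vanishes at $a_0=I/(1+bI^2)$. By \eqref{eq:num}, $bI<\frac12$, $I<\frac14$
and $M>0.9$. The value of $\lambda$ at $a_0$ is therefore
\[
M^2(1-da_0)=M^2\,\frac{(1-I)(1-bI)}{1+bI^2}\ge\frac{M^2}{3}>I .
\]
So for small $c_1$, $\lambda\le I+c_1$ implies $a\ge a_0+c$. Then \eqref{eq:gap}
is bounded below by a positive constant.

\medskip\noindent\textbf{The other two losses.} Both sides of the claimed
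inequality vanish at $\lambda=0$, where $a=\theta$. Let $\lambda>0$, so that
$\phi=\theta-a>0$. We will find constants $\kappa<M$ and $\rho_*>I/M$ such that
for every $a\in(0,\theta)$,
\begin{equation}\label{eq:alt}
\lambda\le\kappa\bar\rho\qquad\text{or}\qquad\bar\rho\ge\rho_* .
\end{equation}
For small $c_1$ and $\lambda\le I+c_1$, either alternative gives
$M\bar\rho\ge(1+c)\lambda$. The lemma then follows from \eqref{eq:gap}.

Let $S=\sum_{w\in\N(o)}x_w$. The law of $X_{\Nb(o)}$ is proportional to
$e^{hS+\theta x_oS}$. Summing over $x_o$ gives
\[
\bar\rho=\frac1{Z_0}\sum\sinh(hS)\,\pi(S),\qquad
\lambda=\frac1{Z_0}\sum\frac Sd\cosh(hS)\,\pi(S),\qquad
Z_0=\sum\cosh(hS)\cosh(\theta S).
\]
The sums are over $x_{\N(o)}$. For RISE, $\pi(S)=\sinh(\phi S)$. For
$\ell_1$-LogR, $\pi(S)=\sinh(\phi S)/\cosh(aS)$.

In both cases $\bar\rho$ increases with $\phi$. The ratio $\lambda/\bar\rho$ is a
weighted mean, over $S>0$, of the increasing function $S\coth(hS)/d$. Raising
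$\phi$ multiplies the weights by an increasing function of $S$. So
$\lambda/\bar\rho$ also increases with $\phi$. To prove \eqref{eq:alt}, it
therefore suffices to find \emph{one} value of $\phi$ at which both
$\lambda<M\bar\rho$ and $M\bar\rho>I$.

\medskip\noindent\textbf{RISE.} Put $u_\phi=\atanh(m\tanh\phi)$. This function is
increasing and concave for $\phi\ge0$, with $u_\phi\le\phi$ and $u_\theta=u$. It
satisfies $\cosh(h\pm\phi)=e^{\pm u_\phi}\cosh h\cosh\phi/\cosh u_\phi$. Let
\[
W_\pm=\frac{\cosh^d(h\pm\phi)}{\cosh^d(h+\theta)+\cosh^d(h-\theta)} .
\]
Then $\bar\rho=W_+-W_-$ and $\lambda=W_+\tanh(h+\phi)-W_-\tanh(h-\phi)$. Since
$M=\tanh(h+u)$, the quantity $M\bar\rho-\lambda$ is a positive multiple of
\[
e^{bu_\phi}\sinh(u-\phi)-e^{-bu_\phi}\sinh(u+\phi).
\]
It is therefore positive exactly when $\tanh(bu_\phi)\tanh u>\tanh\phi$.

Choose $\phi_0$ with $u_{\phi_0}=u/2$. Then $\tanh\phi_0=\tanh(u/2)/\tanh h$, and
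the condition becomes
\[
\Big(1-\frac1{\cosh h}\Big)\Big(1+\frac1{\cosh u}\Big)>1,
\qquad\text{that is,}\qquad\cosh h>1+\cosh u .
\]
This holds because $\cosh h-\cosh(h/2)>1.05$ for $h\ge\frac32$. So
$\lambda<M\bar\rho$ for all $\phi\le\phi_0$.

Next, $\cosh^2u/\cosh^2\theta=1-tI$ and $\cosh\phi\ge\cosh u_\phi$. Hence
\[
\bar\rho\ge(1-tI)^{d/2}\,\frac{\sinh(du_\phi)}{\cosh(du)} .
\]
Let $\beta\in\{\frac13,\frac12\}$. The function $\sinh(\beta y)/\cosh y$ decreases
for $y\ge\frac32$, because there $\beta\coth(\beta y)<0.8<\tanh y$. Also
$\frac32<du\le3h/2$. By \eqref{eq:num}, whenever $u_\phi\ge\beta u$,
\begin{equation}\label{eq:F}
\frac{M\bar\rho}{I}\ge1.956\cdot0.776\cdot F_\beta(h),\qquad
F_\beta(h)=\frac{\cosh h\,\sinh(3\beta h/2)}{\cosh(3h/2)} .
\end{equation}
The logarithmic derivative of $F_{1/2}$ is at least $\tanh h+\frac34-\frac32>0$.
So $F_{1/2}(h)\ge F_{1/2}(\frac32)>0.675$, and $M\bar\rho/I>1.02$ at $\phi_0$.
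This proves \eqref{eq:alt} for RISE.

\medskip\noindent\textbf{$\ell_1$-LogR.} Take $a=\theta/3$. Then
$\pi(S)=2\sinh(\theta S/3)$. So $\bar\rho$ and $\lambda$ are exactly twice their
values for RISE at $\phi=\theta/3$. By \eqref{eq:num},
$\theta/3\le u/2\le\phi_0$, and hence $\lambda<M\bar\rho$.

By concavity, $u_{\theta/3}\ge u/3$. The function
\[
2F_{1/3}(h)=\tanh(3h/2)-\frac{\sinh(h/2)}{\cosh(3h/2)}
\]
increases for $h\ge\frac32$ and exceeds $0.8$ at $h=\frac32$. Thus \eqref{eq:F}
gives $M\bar\rho/I>1.2$. This proves \eqref{eq:alt} for $\ell_1$-LogR.\qed

\section{Proofs of Theorems \ref{thm:para} and \ref{thm:sharp}}
\subsection{Proof of Theorem \ref{thm:para}}
Apply Proposition \ref{prop:local} with $Y=\{v\}$. The spin $X_v$ is uniform under
both measures. So w.h.p., for all $r$ and $v$, the marginals of $\PP_{\theta^*}$
and $P_{B(r)}$ on $\Nb(r)\cup\{v\}$ are within $\varepsilon$. If
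$n\ge C\varepsilon^{-2}\log p$, then by Hoeffding's inequality and a union bound,
w.h.p.\ all the empirical marginals are within $\varepsilon$ of the true ones.

By Lemmas \ref{lem:basic}(a) and \ref{lem:uni}, the empirical quantities satisfy
\[
a_w\sign\theta^*_{rw}\ge c-C\varepsilon\quad(w\in\N(r)),\qquad
|g_v|\le\vartheta\lambda+C\varepsilon\quad(v\notin\Nb(r)).
\]
Take $\varepsilon$ to be a small constant multiple of $\lambda$ and apply Lemma
\ref{lem:basic}(c).\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
For every fixed $L$, w.h.p.\ $B(r)$ is a tree. Gauge the couplings at $r$ to be
positive. By Proposition \ref{prop:local}, the empirical law of
$(X_rX_w)_{w\in\N(r)}$ converges in probability to that of $(y_1,\dots,y_d)$. Hence
the restricted minimizer converges to $(a_\lambda,\dots,a_\lambda)$, and its signs
are correct.

Apply Proposition \ref{prop:local} with $K=d+2$ and a small $\varepsilon$. Call
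$v$ \emph{far} if its distance from $r$ exceeds $L+2$. There are boundedly many
other vertices outside $\Nb(r)$. As in the previous proof, w.h.p.\ they all
satisfy $|g_v|<\lambda$.

Condition on the signed graph and on the samples of $X_{\Nb(r)}$. Then
$g_v=n^{-1}\sum_i\rho_ix_v^{(i)}$, where the $\rho_i$ are fixed and bounded. The
empirical law of the $|\rho_i|$ converges to the law of $|\Psi|$. For far $v$, each
$x_v^{(i)}$ is within $\varepsilon$ of uniform. For far $v,v'$ at mutual distance
more than $L+1$, each pair $(x_v^{(i)},x_{v'}^{(i)})$ is within $2\varepsilon$ of
uniform. So probabilities involving one such vertex, or one such pair, are within
a factor $e^{C\varepsilon n}$ of their values for independent uniform signs
$\xi_i$.

By the G\"artner--Ellis theorem,
\[
\pi_n(x):=\PP\Big(\frac1n\sum_i\rho_i\xi_i>x\Big)=e^{-n(\mathcal J(x)+o(1))},
\qquad 0<x<\E|\Psi|,
\]
and $\mathcal J$ is continuous on this interval. The interval contains
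$\lambda=\E[\Psi y_1]$, because $\Psi y_1<0$ when all $y_i=-1$.

Suppose $n\ge(1+\gamma)\log p/\mathcal J(\lambda)$. The probability that some far
$v$ has $|g_v|\ge\lambda$ is at most
$2p\exp\{-n(\mathcal J(\lambda)-C\varepsilon-o(1))\}$. This tends to zero for
small $\varepsilon$, so the estimator succeeds.

Suppose $n\le(1-\gamma)\log p/\mathcal J(\lambda)$. Choose $x>\lambda$ with
$(1-\gamma)\mathcal J(x)<\mathcal J(\lambda)$, so that $p\pi_n(x)\ge1$ for large
$p$. Let $N$ count the far $v$ with $g_v>x$. With $C_L$ depending on $L$,
\[
\E N\ge\tfrac12p\pi_n(x)e^{-C\varepsilon n},\qquad
\E N^2\le\big(p^2\pi_n(x)^2+C_Lp\pi_n(x)\big)e^{C\varepsilon n}.
\]
Hence $\PP(N>0)\ge e^{-3C\varepsilon n}/(4+4C_L)$. The maximum of $g_v$ over far
$v$ is a function of $n$ conditionally independent samples, and each changes it by
at most $C/n$. By McDiarmid's inequality, its mean is at least
$x-C\sqrt\varepsilon-o(1)$, and it is concentrated about its mean. For small
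$\varepsilon$ it exceeds $\lambda$ w.h.p., so the estimator fails.\qed

\section{Proof of Theorem \ref{thm:glass}}\label{app:glass}
Let $\delta>0$ be small. Proposition \ref{prop:frozen} gives w.h.p.\ vertices
$r_{\rm mix}$ and $r$ at which the local laws are within $\delta/2$ of the
symmetrizations of $\nu_{\rm mix}$ and $\nu_+$. Choose them as functions of the
signed graph alone. Since $n\to\infty$, w.h.p.\ the two empirical local laws are
within $\delta$ of the same targets. Write $P$ for the empirical distribution.

By Lemma \ref{lem:mix}, if $\delta$ is small, the estimator fails at
$r_{\rm mix}$ for all $\lambda>I+c_1$. We show that it fails at $r$ for all
$\lambda\le I+c_1$. Let $a=a(P,\lambda)$, and let $v$ be at distance two from $r$.
By Lemma \ref{lem:basic}(c), we may assume that all coordinates of $a$ are
positive.

For Lasso, Lemmas \ref{lem:plus} and \ref{lem:basic}(a) give
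$g_v(P,a)\ge\lambda+c_1-C\delta>\lambda$, and we are done.

For $\ell_1$-LogR and RISE, small $\lambda$ needs more care. Let
$a^*=(\theta,\dots,\theta)$. Then $\rho_{a^*}$ has conditional mean zero given all
spins other than $X_r$. Consequently
\[
\zeta=\max_{w\in\N(r)\cup\{v\}}|g_w(P,a^*)|
\]
satisfies $\E\zeta^2\le C/n$. Since $g_w(P,a)=\lambda$ on $\N(r)$, strong convexity
gives $\|a-a^*\|_1\le C(\lambda+\zeta)$. Put
$Q_{ww'}(P)=\E_P[\ell''(z_{a^*})X_wX_{w'}]$. A Taylor expansion at $a^*$ gives
\[
g_v(P,a)=\lambda\,\Gamma(P)+O(\zeta+\lambda^2),\qquad
\Gamma(P)=Q_{v,\N(r)}\big(Q_{\N(r),\N(r)}\big)^{-1}\mathbf 1 .
\]
The same expansion holds for $\nu_+$, with $\zeta=0$. Letting $\lambda\to0$ in
Lemma \ref{lem:plus} shows that $\Gamma(\nu_+)\ge1+c_1$. So
$\Gamma(P)\ge1+c_1/2$ for small $\delta$. Hence there are constants
$C_1,\lambda_1>0$, independent of $\delta$, such that $g_v(P,a)>\lambda$ whenever
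$C_1\zeta\le\lambda\le\lambda_1$.

For $\lambda_1\le\lambda\le I+c_1$, Lemmas \ref{lem:plus} and \ref{lem:basic}(a)
give $g_v(P,a)\ge(1+c_1)\lambda-C\delta$. This exceeds $\lambda$ once $\delta$ is
small enough.

It remains to treat $\lambda<C_1\zeta$. Take a set $U$ of at least $cp$ pairwise
non-adjacent vertices outside $\Nb(r)$, and condition on all sampled spins outside
$U$. The spins $x_w^{(i)}$, $w\in U$, $i\le n$, are then independent, with
variances at least $1-\vartheta^2$. Also $c\le|\rho_{a^*}|\le C$. By the
Berry--Esseen theorem, for each fixed $A$ and large $n$, the independent events
$\sqrt n\,|g_w(P,a^*)|>A$ have probabilities bounded away from zero. Therefore
$\sqrt n\max_{w\in U}|g_w(P,a^*)|\to\infty$ in probability, while
$\sqrt n\,\zeta$ is tight. So w.h.p., simultaneously for all $\lambda<C_1\zeta$,
\[
\max_{w\in U}|g_w(P,a)|\ge\max_{w\in U}|g_w(P,a^*)|-C(\lambda+\zeta)>\lambda .
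\]
In every case Lemma \ref{lem:basic}(c) shows that the estimator fails at $r$.\qed

\end{document}
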